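# Incomplete Factorizations that Change During the Iteration: A Sharp Logarithmic Bound for Five-Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Richardson iteration on an $n\times n$ grid in natural order, preconditioned by a product $LU$ of triangular matrices with the five-point pattern of the grid. The entries of $L$ and $U$ may change from step to step, but may not depend on the right-hand side. We prove that, in exact arithmetic, $O(\log n)$ such steps solve every nonsingular five-point or nine-point system to any prescribed tolerance. The constant depends neither on the matrix nor on the tolerance. This order is optimal. Almost every five-point matrix needs $\Omega(\log n)$ steps once the tolerance is small enough, and for each tolerance below one there are M-matrices that need as many. For uniformly elliptic, possibly non-symmetric problems, a cycle whose length depends only on the ellipticity ratio halves the error in the energy norm. The factors come from nested dissection and from a multilevel splitting, not from a secant update, and the constants are large.

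**Key Words:** non-symmetric linear system, incomplete factorization, nonstationary iteration, lower bound.

**AMS Subject Classifications:** 65F08, 65F10, 65N22, 68Q17

**Contents**

1. Introduction
2. The Incomplete Factorization as a Sweep
3. Computing Inside the Iterate
4. Convergence Analysis (4.1 The general case, 4.2 The elliptic case)
5. The Lower Bound (5.1 Information leaving a rectangle, 5.2 Example, 5.3 The generic case)
6. Conclusion

## 1. Introduction

Discretizing a partial differential equation on an $n\times n$ grid leads to a sparse system

$$Ax=b. \tag{1.1}$$

Incomplete factorizations [2] are standard preconditioners for (1.1). For selfadjoint elliptic model problems, their modified variant needs $O(n^{1/2})$ conjugate gradient steps per digit [3]. For non-symmetric matrices the factors may even be unstable [4]. The usual remedies are a new ordering and more fill-in.

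WALTER [1] proposed a third remedy. He keeps the ordering and the pattern, and alters the entries of the factors in every step:

$$L_iU_is_i=b-Ax_{i-1},\qquad x_i=x_{i-1}+s_i . \tag{1.2}$$

The entries are chosen by a sparse secant update. His convergence theorem presupposes that the sparse factors stay close to the complete Gauss factors. This leaves open the question behind the proposal: for which matrices can a change of the entries replace renumbering and fill-in, and how many steps does it take?

We answer this question for the five-point pattern in natural order. The factors may use every position of that pattern, even where $A$ happens to vanish. After $k$ steps the error has been multiplied by

$$E=\bigl(I-(L_kU_k)^{-1}A\bigr)\cdots\bigl(I-(L_1U_1)^{-1}A\bigr). \tag{1.3}$$

Let $k(A,\delta)$ be the least $k$ for which $\|E\|\le\delta$ can be achieved. Theorem 5 shows that

$$k(A,\delta)\le C\log 2n \tag{1.4}$$

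for every nonsingular five-point or nine-point matrix and every $\delta>0$. Convection, anisotropy, indefiniteness and the condition number do not enter. Theorem 12 shows that

$$k(A,\delta)>\tfrac1{68}(\log_2 n-9) \tag{1.5}$$

for almost every five-point matrix, if $\delta$ is small enough in terms of $A$. After a suitable column scaling it holds for any given $\delta<1$. So the worst-case number of steps is of exact order $\log n$. For uniformly elliptic problems and a fixed tolerance the logarithm disappears (Theorem 7).

The closest earlier results concern special matrices. The ADI method [5] is an instance of (1.2). Its classical analysis gives $O(\log n\,\log\delta^{-1})$ steps for the Poisson problem and rests on commutativity [6]. STONE [7] cycles through a family of incomplete factorizations. WITTUM [8] uses logarithmically many block factorizations, with a theory for model problems. The choice of a single best factorization is studied in [9] and [10]. We know of no earlier bound like (1.4) for general matrices.

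Known lower bounds do not cover (1.2). The bound of [11] is confined to Gauss elimination. The graph-distance argument discussed in [12] fails, because one triangular solve crosses the whole grid.

Several tools are borrowed. The upper bounds make (1.2) carry out nested dissection [13] with wide separators [14], or a variant of the BPX method [15]. They use the linear form of a planar crossover [16]. The lower bound counts information crossing a cut, as in [17], and uses the Wronskian argument of GURUSWAMI/KOPPARTY [18].

Section 2 describes what one step can compute. Section 3 shows how the iterate can serve as working storage. The upper bounds follow in Section 4 and the lower bound in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|x\|_S^2=x^TSx$, and $e_p$ is a unit vector. The letters $c,C$ denote positive absolute constants. The sign $\simeq$ means equivalence of quadratic forms up to such constants. Matrices are real unless stated otherwise.

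## 2. The Incomplete Factorization as a Sweep

Let $\Omega=\{1,\dots,n\}^2$ be ordered lexicographically. A *five-point matrix* has $A_{pq}=0$ for $|p-q|_1>1$. A *nine-point matrix* has $A_{pq}=0$ for $|p-q|_\infty>1$. From now on distances are taken in the maximum norm.

A pair $(L,U)$ is *admissible* if $L$ and $U^T$ are nonsingular lower triangular five-point matrices. Only such pairs are allowed in (1.2).

A matrix $B$ is called a *sweep* if $Br$ is given by recurrences

$$\begin{aligned}
y_p&=W_p\,r_p+a_p\,y_{\mathrm{west}(p)}+a'_p\,y_{\mathrm{south}(p)},\\
z_p&=D_p\,y_p+f_p\,z_{\mathrm{east}(p)}+f'_p\,z_{\mathrm{north}(p)},\\
(Br)_p&=W'_p\,z_p
\end{aligned}\tag{2.1}$$

with arbitrary coefficients. Equivalently, $B=W'K'^{-1}DK^{-1}W$, where $(K,K')$ is admissible with unit diagonals and $W,D,W'$ are diagonal, possibly singular.

**Lemma 1** *Every sweep is a limit of matrices $(LU)^{-1}$ with $(L,U)$ admissible.*

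**Proof.** Replace each diagonal entry of $W,D,W'$ of modulus less than $\varepsilon$ by $\varepsilon$. Put

$$L=W^{-1}KD^{-1},\qquad U=K'W'^{-1} \tag{2.2}$$

and let $\varepsilon\to0$. ■

We speak of a *sweep on a rectangle* $R$ if all nonzero coefficients in (2.1) involve only nodes of $R$. A sum of sweeps on disjoint rectangles is a sweep. In the following constructions, all coefficients that are not mentioned are zero.

**Lemma 2** *Let a rectangle $R$ be cut into rectangles $R_1,\dots,R_m$, listed from west to east or from south to north. Let $u_i,v_i$ be supported in $R_i$. Then $\sum_{j\le i}u_iv_j^T$ is a sweep on $R$. In particular, $uv^T$ is a sweep on $R$ whenever $u,v$ are supported in $R$.*

**Proof.** By symmetry we treat the order from west to east. Take $W=\operatorname{diag}(\sum v_j)$. The forward recurrence sums up each column of $R$, and then sums eastward along the top row. At the north-east corner of $R_i$ this gives $y=\sum_{j\le i}v_j^Tr$. Put $D=1$ at these corners. The backward recurrence copies the corner value along the top row of $R_i$ and down its columns. Finally take $W'=\operatorname{diag}(\sum u_i)$. ■

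A sweep can also apply a dense matrix to a line of data.

**Lemma 3** *Let $R$ be cut by vertical and horizontal lines into $m\times m$ rectangles $R_{ij}$ (column $i$, row $j$) with sides at least $4$. Let $q_j$ be a node of $R_{1j}$ outside its three top rows and its three rightmost columns. Let $u_i$ be supported in the strip $\bigcup_jR_{ij}$. Then for every $m\times m$ matrix $F$,*

$$B=\sum_{i,j}F_{ij}\,u_ie_{q_j}^T$$

*is a sweep on $R$.*

**Proof.** Give $R_{ij}$ local coordinates in which its north-east $3\times3$ block is $\{0,1,2\}^2$. The local rows with index $1$ form $m$ horizontal wires, along which values are copied eastward. The local columns with index $1$ form $m$ vertical wires, along which values are copied northward.

Put $W=1$ at $q_j$ and copy $r_{q_j}$ northward to the $j$-th horizontal wire, which starts at that point. The vertical wires start with the value zero. In the block of $R_{ij}$, the incoming values are $\xi=y_{0,1}$ and $\eta=y_{1,0}$. There, in place of copying, use

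$$\begin{gathered}
y_{0,2}=y_{0,1},\qquad y_{2,0}=y_{1,0},\qquad y_{1,1}=y_{0,1}+y_{1,0},\\
y_{2,1}=y_{1,1}-y_{2,0}=\xi,\qquad
y_{1,2}=y_{1,1}+(F_{ij}-1)\,y_{0,2}=\eta+F_{ij}\,\xi .
\end{gathered}$$

Every node here uses only its west and south neighbours. The $i$-th vertical wire ends with the value $\sum_jF_{ij}r_{q_j}$. Copy it one node eastward, to the north-east corner of the $i$-th strip, and distribute it as in Lemma 2. ■

**Remark.** In Lemma 2, the entries of $K,K'$ and of their inverses have modulus at most $1$. In Lemma 3 the bound is $1+\max|F_{ij}|$. Indeed, a unit value inserted at any node travels on at most one horizontal wire, with modulus at most $1$, and enters each vertical wire at most once.

## 3. Computing Inside the Iterate

The iteration (1.2) remembers nothing but $x$. We now reserve some components of $x$ as storage.

Let $A$ be a nonsingular nine-point matrix. Write $d=A^{-1}b-x$ for the error and $r=Ad$ for the residual. Applying a sweep $B$ replaces $d$ by $d-Br$.

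Put $\ell=600$ and assume $n\ge\ell$. Let $M$ be the power of two with $\ell\le n/M<2\ell$. Cut $\Omega$ by vertical and horizontal lines into $M\times M$ *cells* with sides between $\ell$ and $2\ell$. A *box of size $m$* is one of the dyadic squares of $m\times m$ cells, where $m=1,2,4,\dots,M$. A box of size $m\ge2$ has four children.

For a box $Q$, let $Q^\circ$ be $Q$ without its outermost layer of nodes. Let $\partial Q$ consist of the nodes of $\Omega\setminus Q^\circ$ at distance at most $1$ from $Q$. Then

$$|Q\setminus Q^\circ|\le8\ell m,\qquad|\partial Q|\le16\ell m. \tag{3.1}$$

All sets $\partial Q$ lie in the *skeleton* $\Gamma$, the union of the outermost layers of the cells.

In each cell choose $65\ell$ nodes, called *registers*, which have mutual distance at least $3$ and avoid the four outermost layers. This is possible since $198^2\ge65\ell$. For a register $p$, let $A_{p'p}$ be an entry of largest modulus in column $p$. It is nonzero, and $p'$ has distance at most $1$ from $p$. The *content* of $p$ is

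$$\rho_p=r_{p'}/A_{p'p}. \tag{3.2}$$

Contents can thus be read from the residual. The spacing of the registers gives two rules.

* Adding $te_p$ to $d$ adds $t$ to $\rho_p$ and changes no other content.
* Changing $d$ on $\Gamma$ changes no content.

By Lemma 2, one sweep on a rectangle can therefore add to a register any linear form of the residual in that rectangle. In particular it can add a combination of contents, or clear the register. Two registers in each cell are set aside as scratch registers.

**Lemma 4** *Let $X,Z$ be disjoint sets of non-scratch registers in a box $Q$, each with at most $\nu$ members in every row of cells. Let the scratch registers have content zero. Then $5\nu^2$ sweeps on $Q$ can add any prescribed linear function of the contents of $X$ to the contents of $Z$. These sweeps alter $d$ only at registers, and at the end all other contents have their old values.*

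**Proof.** Splitting $X$ and $Z$ into $\nu$ parts each, we may assume $\nu=1$. The function is then a matrix $F$ indexed by the rows of cells.

The first sweep acts in every row of cells. It adds the content of the member of $X$ to the first scratch register of the westmost cell. The second sweep is that of Lemma 3, where the $q_j$ are the nodes $p'$ of these registers. It adds the $i$-th component of the result to the second scratch register of the diagonal cell $(i,i)$. The third sweep adds this value to the member of $Z$ in row $i$. Two more sweeps clear the scratch registers. ■

Boxes of the same size are disjoint, so they can all be treated by the same sweeps.

## 4. Convergence Analysis

### 4.1 The general case

**Theorem 5** *Let $A$ be a nonsingular nine-point matrix and $0<\delta<1$. There are $k\le C\log2n$ admissible pairs for which $\|E\|\le\delta$. If $A$ is scaled to $\|A\|=1$ and $\kappa=\|A^{-1}\|$, the norms of all factors and of their inverses can be kept below $\delta^{-2}(2n\kappa)^{C\log2n}$.*

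**Proof.** We construct at most $C\log2n$ sweeps that map every error to zero. The first claim then follows from Lemma 1. For $n<\ell$, use the $n^2$ sweeps $e_q(A^{-T}e_q)^T$, each of which annihilates one component of $d$. Now let $n\ge\ell$.

*Summaries.* For a box $Q$ define

$$H(Q)=\{y \text{ supported in } Q:\ (A^Ty)_q=0\text{ for all }q\in Q^\circ\}.$$

The columns $Ae_q$, $q\in Q^\circ$, are independent and supported in $Q$. Hence $\dim H(Q)=|Q\setminus Q^\circ|$. Let $\sigma_Q$ be the vector of inner products of $r$ with a fixed orthonormal basis of $H(Q)$. A change of $d$ at a register alters neither $\sigma_Q$ nor $d|_{\partial Q}$, for any box $Q$. We need three facts.

(i) *$\sigma_Q$ is a linear function of the vectors $\sigma_{Q'}$ of the children $Q'$.* More generally, let $y$ be supported in $Q$ and let $A^Ty$ vanish on the interior of each child. Then $y|_{Q'}\in H(Q')$ for each child, so $y^Tr$ is a linear function of the $\sigma_{Q'}$.

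(ii) *$d|_{\partial\Omega}$ is a linear function of $\sigma_\Omega$.* Indeed $d_q=(A^{-T}e_q)^Tr$, and $A^{-T}e_q\in H(\Omega)$ for $q\in\partial\Omega$.

(iii) *For a child $Q'$ of $Q$, the vector $d|_{\partial Q'}$ is a linear function of $d|_{\partial Q}$ and of the summaries of the four children.* For any box $Q$ and $q\in Q^\circ$, let $y^{Q,q}$ be the restriction of $A^{-T}e_q$ to $Q$. Then $A^Ty^{Q,q}$ agrees with $e_q$ on $Q^\circ$, and therefore

$$(y^{Q,q})^Tr=d_q+\sum_{p\in\partial Q}(A^Ty^{Q,q})_p\,d_p . \tag{4.1}$$

Now let $q\in\partial Q'$. Either $q\in\partial Q$, or $q$ lies in $Q^\circ$ but in the interior of no child. In the second case (i) applies to $y^{Q,q}$, and (4.1) gives $d_q$.

*Storage.* Every cell $Q$ reserves $24\ell$ registers for $\sigma_Q$ and $d|_{\partial Q}$. A box of size $m\ge2$ spreads these two vectors evenly over its $(m/2)$-th column of cells. By (3.1) this takes at most $24\ell$ registers per cell. The global index of that column is congruent to $m/2$ modulo $m$, so boxes of different sizes $m\ge2$ use different columns. Thus $48\ell+2$ registers per cell suffice.

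*The sweeps.* Each of the following stages acts on all cells, or on all boxes of one size, simultaneously.

1. Clear all registers.
2. In each cell $Q$, store $\sigma_Q$, one component per sweep.
3. For $m=2,4,\dots,M$, store $\sigma_Q$ for the boxes of size $m$, using (i).
4. Store $d|_{\partial\Omega}$, using (ii). For $m=M,\dots,4,2$, store $d|_{\partial Q'}$ for the children of the boxes of size $m$, using (iii).
5. For each node $q$ in the outermost layer of a cell, subtract the stored value of $d_q$ from $d_q$. No content changes, and afterwards $d=0$ on $\Gamma$.
6. In each cell $Q$, apply $e_q(y^{Q,q})^T$ for all $q\in Q^\circ$ in turn. By (4.1), this annihilates $d_q$ and changes no other component of $d$.

At the end $d=0$. Stages 1, 2, 5 and 6 take a bounded number of sweeps by Lemma 2. Each level of stages 3 and 4 takes a bounded number by Lemma 4, with $\nu\le32\ell$. So $k\le C\log2n$.

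*Size of the factors.* Let $\|A\|=1$. Then $|A_{p'p}|\ge1/(3\kappa)$ and $\|y^{Q,q}\|\le\kappa$, and the bases are orthonormal. By the remark after Lemma 3, all matrices $W,D,W',K^{\pm1},K'^{\pm1}$ that occur have norm at most $(2n\kappa)^C$. For $\varepsilon\le1$, the replacement in Lemma 1 thus changes each of the $k$ factors of $E$ by at most $\varepsilon(2n\kappa)^C$. It changes their product by at most $\varepsilon(2n\kappa)^{Ck}$. Take $\varepsilon=\delta(2n\kappa)^{-Ck}$ in (2.2). ■

### 4.2 The elliptic case

Let $A_0$ be the Dirichlet five-point Laplacian on $\Omega$, with diagonal entries $4$. We assume that $A$ is a nine-point matrix and that, for some $0<\alpha\le\beta$,

$$x^TAx\ge\alpha\|x\|_{A_0}^2,\qquad|y^TAx|\le\beta\|x\|_{A_0}\|y\|_{A_0}\qquad\text{for all }x,y. \tag{4.2}$$

Bilinear finite elements for a coercive convection diffusion problem with bounded coefficients satisfy (4.2), with $\beta/\alpha$ independent of $n$.

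The BPX operator [15] uses some grid lines on many levels. We need a variant in which every line belongs to one level only.

Let $M\ge2$, let $\Delta=\operatorname{tridiag}(-1,2,-1)$ have order $M-1$, and put $A_c=\Delta\otimes I+I\otimes\Delta$. For $1\le2^j<M$, let $\Lambda_j$ be the set of odd multiples of $2^j$ in $(0,M)$. These sets partition $\{1,\dots,M-1\}$. The columns of $\Psi_j$ are the interior hat functions for the knots $\Lambda_j\cup\{0,M\}$, evaluated at $1,\dots,M-1$. Define

$$G_c=I+\sum_j(\Psi_j\Psi_j^T)\otimes(\Psi_j\Psi_j^T).$$

**Lemma 6** *$G_c\simeq A_c^{-1}$, uniformly in $M$.*

**Proof.** Let $V_j$ be the space of piecewise bilinear functions on the standard mesh of width $2^j$ in $[0,M]^2$, with zero boundary values. Let $|v|_j$ be the Euclidean norm of the nodal values of $v\in V_j$. Put

$$N_0(v)^2=\min\Big\{\sum|v_j|_j^2:\ v=\sum v_j,\ v_j\in V_j\Big\}.$$

The optimality theorem for the BPX splitting [19] states that $N_0(v)^2\simeq v^TA_cv$. On the other hand,

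$$N(v)^2:=v^TG_c^{-1}v=\min\Big\{\|w\|^2+\sum\|a_j\|^2:\ v=w+\sum(\Psi_j\otimes\Psi_j)a_j\Big\}.$$

The function $(\Psi_j\otimes\Psi_j)a_j$ lies in $V_j$, and its $|\cdot|_j$-norm is at most $2\|a_j\|$. Hence $N_0\le CN$.

For the converse, let $j\ge8$ and $v_j\in V_j$. Let $v_j'=(\Psi_{j-8}\otimes\Psi_{j-8})a_{j-8}$ interpolate $v_j$ on $\Lambda_{j-8}^2$. We first work in one dimension. The map $R$ from nodal values of level $j$ to those of level $j-8$ has norm at most $16$. On the nodes of level $j-8$, the interpolation error vanishes except at multiples of $2^j$. There it equals $2^{-9}$ times a second difference of the level $j$ values. So the error map $Y$ has norm at most $2^{-7}$.

In two dimensions the error map is $R\otimes Y+Y\otimes R-Y\otimes Y$. This gives

$$\|a_{j-8}\|\le256\,|v_j|_j,\qquad|v_j-v_j'|_{j-8}\le\tfrac12|v_j|_j .$$

Take a minimizing decomposition $v=\sum v_j$. Put $w=\sum_{j<8}v_j$ and $\tilde v=\sum_{j\ge8}(v_j-v'_j)$. Then $N(v)\le CN_0(v)+N(\tilde v)$ and $N_0(\tilde v)\le\frac12N_0(v)$. The finite number $\gamma=\sup N/N_0$ therefore satisfies $\gamma\le C+\gamma/2$. ■

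**Theorem 7** *Let $A$ be a nine-point matrix satisfying (4.2). There are $k\le C(\beta/\alpha)^4\log(2\beta/\alpha)$ admissible pairs such that $\|Ed\|_{A_0}\le\frac12\|d\|_{A_0}$ for all $d$.*

**Proof.** By Theorem 5 we may assume $M\ge2$.

*The preconditioner.* Let $P$ be bilinear interpolation from the north-east corners of the cells $(i,j)$ with $i,j<M$, with zero values on the grid lines $0$ and $n+1$. The cells have bounded size, so $\|Pv\|_{A_0}\le C\|v\|_{A_c}$. For the same reason, the corner values $v$ of any vector $x$ satisfy $\|x-Pv\|^2+\|v\|_{A_c}^2\le C\|x\|_{A_0}^2$. Since also $\|A_0\|\le8$, we obtain

$$\|x\|_{A_0}^2\simeq\min\{\|w\|^2+\|v\|_{A_c}^2:\ x=w+Pv\}.$$

With Lemma 6 this says that $G:=I+PG_cP^T\simeq A_0^{-1}$. Let $S$ and $S_0$ be the Schur complements of $A$ and $A_0$ on $\Gamma$. The principal submatrix $G_\Gamma$ of $G$ then satisfies $G_\Gamma\simeq S_0^{-1}$.

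*Contraction.* For $f$ on $\Gamma$, let $\hat f$ be the extension for which $A\hat f$ vanishes off $\Gamma$. Then $g^TSf=y^TA\hat f$ for every extension $y$ of $g$. Moreover, $\|g\|_{S_0}$ is the least $A_0$-norm of an extension of $g$. Hence (4.2) gives

$$\|\hat f\|_{A_0}\le\tfrac\beta\alpha\|f\|_{S_0},\qquad f^TSf\ge\alpha\|f\|_{S_0}^2,\qquad|g^TSf|\le\tfrac{\beta^2}\alpha\|f\|_{S_0}\|g\|_{S_0}. \tag{4.3}$$

In the inner product defined by $G_\Gamma^{-1}$, the operator $G_\Gamma S$ has coercivity constant at least $\alpha'=c\alpha$ and norm at most $\beta'=C\beta^2/\alpha$. With $\tau=\alpha'/\beta'^2$, the map

$$d_\Gamma\mapsto d_\Gamma-\tau G_\Gamma Sd_\Gamma \tag{4.4}$$

contracts by the factor $(1-\alpha'^2/\beta'^2)^{1/2}\le1-c(\alpha/\beta)^4$.

*Realization.* We show that (4.4) takes a bounded number of sweeps. Write $\Sigma=\Omega\setminus\Gamma$. Each component of

$$g=Sd_\Gamma=r_\Gamma-A_{\Gamma\Sigma}A_{\Sigma\Sigma}^{-1}r_\Sigma$$

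involves the residual in one cell only. So we can clear the registers and store $g$. Each column of $P$ is supported in $2\times2$ cells. By Lemma 2, four sweeps store $v=P^Tg$, one number per cell, where $g$ is extended by zero.

To store $G_cv$ we use repeated summation, as in [20]. The matrix $\Delta\Psi_j$ vanishes outside the rows $\Lambda_j$. Padded with zero columns, it is the stiffness matrix $Z_j$ for the knots $\Lambda_j\cup\{0,M\}$. Therefore

$$G_c=I+(\Delta^{-1}\otimes\Delta^{-1})\Big(\sum_jZ_j^2\otimes Z_j^2\Big)(\Delta^{-1}\otimes\Delta^{-1}).$$

Since $(\Delta^{-1})_{ii'}=i(M-i')/M-\max(i-i',0)$, three sweeps of Lemma 2 apply $\Delta^{-1}$ along all rows of cells, or along all columns.

For the middle sum, apply $Z_j$ twice along each row with index in $\Lambda_j$, and then twice along each column with index in $\Lambda_j$. Every line belongs to one $j$ only. Also, $Z_j$ is a sum of rank-one matrices, one for each interval between knots. One application on all lines thus takes two sweeps, for the even and the odd intervals. Each intermediate array goes to a fresh register in each cell.

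A bounded number of further sweeps subtracts $\tau(g+PG_cv)$ from $d$ on $\Gamma$. This is (4.4).

*The cycle.* Perform (4.4) $C(\beta/\alpha)^4\log(2\beta/\alpha)$ times. Then, in each cell $Q$, apply $e_qy_q^T$ for all $q\in Q^\circ$ in turn, where $y_q^T$ is row $q$ of $A_{\Sigma\Sigma}^{-1}$. Each of these sweeps annihilates $y_q^Tr$ and leaves the other such forms unchanged. So finally $r_\Sigma=0$. By (4.3), the $A_0$-norm of the error has been reduced by a factor of at least $4$. Lemma 1 completes the proof. ■

## 5. The Lower Bound

On a flat rectangle of width $w$, a homogeneous five-point recurrence has $2w$ independent solutions. One triangular solve carries only about $w$ numbers out of the rectangle. We show that this deficit forces a delay on logarithmically many scales.

### 5.1 Information leaving a rectangle

Let $A=A_-+A_+$ be a five-point matrix, where $A_+$ is its strictly upper triangular part. Start (1.2) with $x_0=0$. Each step computes four vectors:

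$$y=L_i^{-1}r,\qquad s=U_i^{-1}y,\qquad r'=r-A_-s,\qquad r_{\rm new}=r'-A_+s .$$

List all these vectors in order as $v_0=b,v_1,\dots,v_{4k}$. Each entry $v_t(p)$ is a linear form in $b$, which we identify with a vector in $\mathbb C^\Omega$. For a rectangle $Q$, let $X_t(Q)\subset\mathbb C^Q$ be spanned by the restrictions to $Q$ of the forms $v_{t'}(p)$ with $t'\le t$ and $p\notin Q$.

**Lemma 8** *Let $Q'\subset Q$ be rectangles, and let $Q$ have width $w$ and height $h$. Then*

$$\begin{gathered}
X_0(Q)=0,\qquad X_{t-1}(Q)\subset X_t(Q),\qquad X_t(Q)|_{Q'}\subset X_t(Q'),\\
\dim X_t(Q)\le\dim X_{t-1}(Q)+w+h .
\end{gathered}\tag{5.1}$$

**Proof.** The first line follows from the definition. For the second, let $p\notin Q$. If the west or south neighbour of $p$ lies in $Q$, it lies on the east or north side of $Q$. By induction along the ordering, each entry of $y=L_i^{-1}r$ outside $Q$ is a combination of entries of $r$ outside $Q$ and of the at most $w+h$ entries of $y$ on these two sides.

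Likewise, the entries of $r'$ outside $Q$ need only earlier entries outside $Q$ and the entries of $s$ on these sides. For $s$ and $r_{\rm new}$, use the west and south sides. ■

Any family of complex subspaces $X_t(Q)\subset\mathbb C^Q$, for $0\le t\le T$ and all rectangles $Q$, that satisfies (5.1) is called a *protocol of length $T$*. A protocol can be lengthened by repeating its last spaces.

### 5.2 Example

A *scheme* of width $w$ and height $h\ge2$ is a list of $h-2$ marching steps

$$y_{t+1}=T_ty_t+D_ty_{t-1},\qquad y_t\in\mathbb C^w,\quad 1<t<h, \tag{5.2}$$

with real tridiagonal $T_t$ and real nonsingular diagonal $D_t$. Its solutions are arrays on a $w\times h$ rectangle. They form a space of dimension $2w$, parametrized by any two consecutive rows. The *transfer matrix* maps the first two rows to the last two.

Schemes of equal width can be concatenated, sharing two rows. Schemes of equal height can be placed side by side, without coupling.

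**Lemma 9** *Every real nonsingular matrix of order $2w$ is the transfer matrix of a scheme with $32w$ steps.*

**Proof.** Two steps act on a pair $(f,g)$ of consecutive rows by $f\leftarrow Df+Tg$, followed by $g\leftarrow D'g+T'f$. Order the $m=2w$ variables as $f_1,g_1,f_2,g_2,\dots$. Call a map a *layer* if it applies nonsingular $2\times2$ matrices to disjoint adjacent pairs.

Four steps realize any layer. Indeed, consider a pair $(f_i,g_j)$, so that $|i-j|\le1$. If the new $f_i$ depends on the old $f_i$, we update first $f_i$ and then $g_j$. Otherwise we begin with $g_j\leftarrow g_j+f_i$, which leads to the first case.

An orthogonal matrix is reduced to diagonal form by $2m-3$ layers of rotations. The entry $(i,j)$, $i>j$, is annihilated in layer $m-i+2j-1$, using rows $i-1$ and $i$ (see [21]). A diagonal matrix is one layer. By the singular value decomposition, every nonsingular matrix is a product of $4m$ layers, identity layers included. This makes $32w$ steps. ■

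The next lemma is a version of the Wronskian argument in [18].

**Lemma 10** *Let $V$ be a $\mu$-dimensional space of complex polynomials of degree less than $4\mu$. Put $\pi_af=(f(a),f'(a),\dots,f^{(\mu-1)}(a))$. Then $\dim\pi_aV\ge7\mu/8$ for some $a\in\{1,\dots,192\}$.*

**Proof.** The Wronskian of a basis of $V$ is a nonzero polynomial, unique up to a constant factor. A basis with distinct degrees shows that its degree is at most $3\mu^2$.

Suppose that the kernel of $\pi_a$ on $V$ has dimension $\nu>\mu/8$. Choose a basis with vanishing orders $o_1<\dots<o_\mu$ at $a$. The last $\nu$ orders are at least $\mu$, so $o_i-(i-1)\ge\nu$ for these indices. The Wronskian then vanishes at $a$ to order at least $\sum_i(o_i-i+1)\ge\nu^2>\mu^2/64$. This cannot happen at $192$ points. ■

We now define schemes $\mathcal S_j$ of width $w_j=2^{17j+3}$ and height $h_j\le w_j/4$. The scheme $\mathcal S_0$ has width $8$ and height $2$.

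Given $\mathcal S_{j-1}$, put $w=w_{j-1}$ and $\mu=2w$. We first build a *tower* of width $4w$. Identify its first two rows with the coefficients of a polynomial $f$ of degree less than $4\mu$. For $a=1,\dots,192$, append two pieces:

* a scheme from Lemma 9, chosen so that the first $w$ positions of its last two rows hold $\pi_af$;
* a copy of $\mathcal S_{j-1}$ on these $w$ positions, beside the scheme $y_{t+1}=y_{t-1}$ on the other $3w$ positions.

The first piece exists because $\pi_a$ is a real surjection and all earlier transfer matrices are nonsingular. The tower has height at most $192\cdot33\cdot4w\le2^{15}w$. Let $\mathcal S_j$ consist of $2^{15}$ towers side by side. Then $w_j=2^{17}w$ and $h_j\le w_j/4$, as required.

Assume $n\ge264$, and let $J$ be the largest integer with $33w_J\le n$. By Lemma 9, append $32w_J$ steps to $\mathcal S_J$ so that the total transfer matrix is the identity. Place this scheme in the south-west corner of $\Omega$. Let $R$ be the rectangle of $\mathcal S_J$, and let $O$ be the top row of the whole scheme. These two sets are disjoint.

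Define a five-point matrix $\hat A$ through its transpose. At a node $(i,t)$ of the scheme outside its bottom and top rows, put

$$(\hat A^Ty)_{(i,t)}=(y_{t+1}-T_ty_t-D_ty_{t-1})_i .$$

At all other nodes put $(\hat A^Ty)_p=y_p$.

The top row of a solution of the scheme equals its second row. Hence $\hat A^Ty=0$ forces $y=0$, and $\hat A$ is nonsingular. For $q\in O$, the vector $\hat A^{-T}e_q$ solves the scheme, and its second row is a unit vector. So the rows of $\hat A^{-1}$ with index in $O$, restricted to $R$, are $w_J$ independent solutions of $\mathcal S_J$.

We say that a protocol of length $J$ *serves* a five-point matrix $A$ if $X_J(R)$ contains the restrictions to $R$ of the rows of the adjugate $\operatorname{adj}A$ with index in $O$.

**Lemma 11** *No protocol of length $J$ serves $\hat A$.*

**Proof.** Suppose that one does. We show by downward induction that for each $j$ there is a copy of $\mathcal S_j$, with rectangle $Q$ and solution space $\mathcal H$, such that

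$$\dim\bigl(X_j(Q)\cap\mathcal H\bigr)\ge w_j/2. \tag{5.3}$$

This holds for $j=J$ and $Q=R$. Assume it for some $j\ge1$, and put $w=w_{j-1}$.

The space $X_j(Q)\cap\mathcal H$ embeds into the direct sum of its restrictions to the $2^{15}$ towers. One of these restrictions has dimension at least $2w=\mu$. By Lemma 10, that tower contains a copy of $\mathcal S_{j-1}$ on which the restriction has dimension at least $7w/4$. Let $Q'$ and $\mathcal H'$ belong to this copy. By (5.1),

$$\dim\bigl(X_j(Q')\cap\mathcal H'\bigr)\ge7w/4 .$$

The codimension of $X_{j-1}(Q')$ in $X_j(Q')$ is at most $w+h_{j-1}\le5w/4$. This gives (5.3) for $j-1$.

For $j=0$, (5.3) contradicts $X_0=0$. ■

### 5.3 The generic case

**Theorem 12** *For each $n$, every five-point matrix $A$ outside a closed set of measure zero is nonsingular and has the following properties.*

*a) For all sufficiently small $\delta>0$, we have $k(A,\delta)>(\log_2n-9)/68$.*

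*b) For every $\delta\in(0,1)$ there is a positive diagonal matrix $\Theta$ with $k(A\Theta,\delta)>(\log_2n-9)/68$.*

**Proof.** For $n<264$ the bound is negative. Otherwise $2^{17(J+1)+9}>33w_{J+1}>n$, so it suffices to exclude $4k\le J$.

Fix the dimensions of all spaces $X_t(Q)$. The protocols of length $J$ with these dimensions form a closed subvariety of a product of complex Grassmannians. Serving is a Zariski closed condition on the pair of matrix and protocol. The projection of a Zariski closed set along a projective variety is Zariski closed [22, Chapter I, §5], and there are only finitely many choices of dimensions. Hence the complex five-point matrices that are served by some protocol of length $J$ form an algebraic set $\mathcal Z$.

By Lemma 11, $\mathcal Z$ is a proper subset. Its real points, together with the singular matrices, therefore form a closed set of measure zero. Let $A$ lie outside this set.

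For a run with $4k\le J$ we have $x_k=\Phi b$, where $\Phi=(I-E)A^{-1}$. A single subscript will select rows. We claim that there is an $\eta>0$ such that

$$\|F\,\Phi_O-(A^{-1})_O\|\ge\eta \tag{5.4}$$

for all such runs and all square matrices $F$.

Since $x_k=\sum s_i$ and $O\cap R=\emptyset$, the rows of $F\Phi_O$, restricted to $R$, lie in the space $X_J(R)$ of the run. Suppose that the left side of (5.4) tends to zero along a sequence. By compactness, the protocols have constant dimensions and converge along a subsequence. The limit is a protocol that serves $A$. This contradicts $A\notin\mathcal Z$, and (5.4) follows.

a) Taking $F=I$ in (5.4) gives $\|E\|\ge\eta/\|A^{-1}\|$.

b) Let $\Theta$ have the entry $1$ on $O$ and the entry $\theta>0$ on $O'=\Omega\setminus O$. A run for $A\Theta$ with pairs $(L_i,U_i)$ has the error matrix $\Theta^{-1}E\Theta$, where $E$ belongs to the run for $A$ with the admissible pairs $(L_i,U_i\Theta^{-1})$. If $\|\Theta^{-1}E\Theta\|\le\delta$, then $\|E_{OO}\|\le\delta$ and $\|E_{OO'}\|\le\delta/\theta$. Now

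$$\Phi_O=(I-E_{OO})(A^{-1})_O-E_{OO'}(A^{-1})_{O'} .$$

With $F=(I-E_{OO})^{-1}$, inequality (5.4) gives $\eta\le\|A^{-1}\|/((1-\delta)\theta)$. This is false for large $\theta$. ■

**Corollary 13** *For all $n$ and all $\delta\in(0,1)$,*

$$\tfrac1{68}(\log_2n-9)<\max_Ak(A,\delta)\le C\log2n .$$

*The maximum may be taken over all nonsingular five-point matrices, or over the nonsingular five-point M-matrices.*

**Proof.** Consider the strictly diagonally dominant five-point matrices with positive diagonal and negative couplings. They form an open set, so Theorem 12 b) applies to one of them. A positive column scaling preserves the M-matrix property. The upper bound is Theorem 5. ■

**Remark.** The definition of $k(A,\delta)$ asks for one sequence of factors that works for all $b$. Some restriction of this kind is needed. If $r$ and $d$ have no zero component, then $L=\operatorname{diag}(r_p/d_p)$ and $U=I$ finish in one step. In particular, Theorem 12 says nothing about the update of [1], whose factors depend on $b$.

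## 6. Conclusion

On a two-dimensional grid, changing the entries of an incomplete factorization can take the place of renumbering and fill-in for every nonsingular five-point matrix. With factors independent of the right-hand side, the worst case needs a number of steps of exact order $\log n$. Under (4.2) with bounded $\beta/\alpha$, a cycle of bounded length converges at a mesh-independent rate.

These results determine the power of the iteration (1.2), but they do not provide a competitive solver. The constants are very large, and the factors of Theorem 5 presuppose a nested dissection computation. A single product $L_iU_i$ is not close to $A$, and intermediate errors may grow. We have bounded the size of the factors in Theorem 5, but have not analyzed rounding errors.

It remains open whether a cheap rule, such as a secant update, can find comparably short sequences. The corresponding bounds for three-dimensional and unstructured grids are open as well.
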